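# Partial Correlation under Elliptical Distributions: Effective Sample Size and the Limits of the Kurtosis Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Liu and Lou (2017) calibrated the sample partial correlation of elliptical data by the marginal kurtosis $\kappa$, assuming finite fourth moments and $o(\sqrt n)$ controlling variables. This paper answers two questions: (a) how many controlling variables the correction can tolerate, and (b) what replaces it when it fails. We allow any elliptical distribution with nonsingular scatter and no atom at its centre, and up to $n-3$ controlling variables. We identify an effective sample size $N$ and prove, without moment conditions, that the Fisher Z-transformed partial correlation is consistent if and only if $N\to\infty$ in probability. In that case its error has exact order $N^{-1/2}$, a Lindeberg condition is necessary and sufficient for a standard normal limit, and $N$ can be estimated from the leverages. For a fixed generator with finite fourth moments, the kurtosis correction extends to $o(n)$ controlling variables. This range cannot be enlarged. With $\gamma n$ controlling variables, normal mixtures having the same kurtosis $\kappa>0$ produce an entire interval of asymptotic variances. We determine this interval, and it is unbounded exactly when $\gamma\ge1/(1+\kappa)$.

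**Keywords and phrases:** Asymptotic normality; effective sample size; elliptical distribution; kurtosis; leverage; lower bound; partial correlation.

## 1. Introduction

For normal data, the effect of controlling variables on a correlation has been known since Fisher (1924): controlling for a set $\mathcal S$ amounts to losing $|\mathcal S|$ observations. This rule calibrates the tests in the PC-simple algorithm of Bühlmann, Kalisch and Maathuis (2010). Li, Liu and Lou (2017) showed that for elliptical data the asymptotic variance is multiplied by $1+\kappa$, and they built the thresholded partial correlation (TPC) procedure on this fact. Their Theorem 1 requires finite fourth moments and $|\mathcal S|=o(\sqrt n)$. Their threshold combines the two corrections into the variance $(1+\kappa)/(n-1-|\mathcal S|)$.

We study two questions raised by that theorem. The first is how far its range can be extended, either for this variance formula or for any other formula based on $\kappa$. The second is whether Fisher's rule has a counterpart that covers all elliptical distributions and all sizes of $\mathcal S$.

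Several results bear on these questions. Kuchibhotla, Rinaldo and Wasserman (2020) gave Berry–Esseen bounds for partial correlations of sub-Gaussian vectors. Dörnemann and Dette (2022) treated diagonal entries of large sample precision matrices under an independent component model with finite fourth moments. Cattaneo, Jansson and Newey (2018) allowed proportionally many controls in linear regression. They assume bounded conditional fourth moments, and their variance estimator is justified when all leverages stay below $1/2$. The closest work is Yin and Zhou (2023), who proved a central limit theorem for resolvent bilinear forms of elliptical sample covariance matrices. They take the dimension proportional to $n$, a radius with finite fourth moment, and a limiting radial law with bounded support. All of these are sufficient conditions under moment assumptions.

We obtain necessary and sufficient conditions with no moment assumption. With $q=|\mathcal S|+2$ and sample leverages $\ell_1,\dots,\ell_n$, the resulting rule replaces Fisher's degrees of freedom by

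$$\Big(1+\frac2q\Big)\Big\{\frac{(\sum_i\ell_i)^2}{\sum_i\ell_i^2}-q\Big\}.$$

We deduce that $o(n)$ is the exact range of the kurtosis correction. The order $\sqrt n$ turns out to mark a different boundary. If $q$ and $n-q$ are both of larger order than $\sqrt n$, the leverage rule is valid whenever the logarithm of the radius has bounded variance, which includes Cauchy data. For every sequence $q=O(\sqrt n)$, this statement is false.

Some ingredients come from earlier work. The fixed point equation (2.2) below appears in El Karoui (2010). It was used to approximate leverages by Dobriban and Liu (2019), and to approximate random projections, under a stable rank condition, by Dereziński et al. (2020). The sums $\sum h_i$ and $\sum h_i^2$ defined below are the two degrees of freedom of ridge regression (see Bach, 2024), and the ratio in the braces is the effective sample size of Kish (1965). Our main tool is integration by parts, in the tradition of Haff (1979) and Pastur and Shcherbina (2011). We choose vector fields for which the error bounds do not depend on the radii, and this is what removes the assumptions.

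Section 2 states the results. Section 3 gives a numerical illustration, and Section 4 concludes. All proofs are in the Appendix.

## 2. Effective sample size of the partial correlation

### 2.1 Elliptical model and the limiting distribution

Fix a predictor $x_j$ and a nonrandom set $\mathcal S$ not containing $j$. Let $q=|\mathcal S|+2$, and assume $2\le q\le n-1$. Observations of the elliptical vector $(y,x_j,x_{\mathcal S}^T)^T$ have the representation (Fang, Kotz and Ng, 1990)

$$u_i=\mu+R_i\Sigma^{1/2}\theta_i,\qquad i=1,\dots,n. \tag{2.1}$$

Here the $\theta_i$ are independent and uniform on the unit sphere of $\mathbb R^q$, and the radii $R_i$ are iid copies of $R$, independent of the $\theta_i$. Throughout, $\Sigma$ is positive definite and $R>0$ almost surely. The dimension $q$, the parameters $\mu$ and $\Sigma$, and the law of $R$ may all depend on $n$.

Let $\rho$ be the partial correlation of the first two coordinates given the others, computed from $\Sigma$. It is the usual partial correlation when second moments exist. Let $\hat\rho$ be the same function of the centred sample covariance matrix, and put $Z=\operatorname{artanh}\rho$ and $\hat Z=\operatorname{artanh}\hat\rho$. When fourth moments exist, the marginal kurtosis satisfies

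$$1+\kappa=\frac q{q+2}\,\frac{ER^4}{(ER^2)^2}.$$

**Definition 1 (Effective sample size).** Let $\lambda>0$ be the unique solution of

$$\sum_{i=1}^nh_i=q,\qquad h_i=\frac{\lambda R_i^2}{1+\lambda R_i^2}. \tag{2.2}$$

With $\|h\|^2=\sum_i h_i^2$, define

$$N=\frac{q^2}{\|h\|^2}-q,\qquad N_*=\Big(1+\frac2q\Big)N.$$

Since $q^2/n\le\|h\|^2<q$, we have $0<N\le n-q$. Define also

$$W=\frac1{\|h\|}\sum_{i=1}^nh_i\zeta_i,\qquad \zeta_i=\tfrac12\sqrt{q(q+2)}\,(\theta_{i1}^2-\theta_{i2}^2).$$

The $\zeta_i$ have mean zero and variance one.

**Theorem 1.** *Consider model (2.1).*

*(a) $\hat Z-Z\to0$ in probability if and only if $N\to\infty$ in probability.*

*(b) Suppose that $N\to\infty$ in probability. Then the bounded Lipschitz distance between the laws of $\sqrt{N_*}(\hat Z-Z)$ and $W$ tends to zero. In particular, $\sqrt N(\hat Z-Z)$ is bounded in probability, and no subsequence of it tends to zero in probability. Moreover,*

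$$\sqrt{N_*}\,(\hat Z-Z)\to\mathcal N(0,1)\quad\text{if and only if}\quad \frac{\max_ih_i}{\|h\|}\to0\ \text{ in probability}. \tag{2.3}$$

The proof is given in Appendix B. Since $\max_i h_i/\|h\|\le\sqrt n/q$, the condition in (2.3) holds automatically when $q/\sqrt n\to\infty$.

### 2.2 A threshold based on leverages

The radii are not observed, but $N$ can be estimated from the leverages

$$\ell_i=(u_i-\bar u)^T\Big\{\sum_{k=1}^n(u_k-\bar u)(u_k-\bar u)^T\Big\}^{-1}(u_i-\bar u).$$

Put $\hat N=q^2/\|\ell\|^2-q$ and $\hat N_*=(1+2/q)\hat N$.

**Theorem 2.** *Under model (2.1), if $N\to\infty$ in probability, then $\hat N/N\to1$ in probability.*

The proof is also in Appendix B. By Theorem 1(a), the estimate is ratio-consistent whenever $\hat Z$ is consistent. If the condition in (2.3) holds as well, the test that rejects $\rho=0$ when

$$|\hat\rho|>\tanh\Big\{\Phi^{-1}(1-\alpha/2)\Big/\sqrt{\hat N_*}\Big\} \tag{2.4}$$

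has asymptotic size $\alpha$, for each fixed $\alpha\in(0,1)$.

### 2.3 Range of the kurtosis correction

We use the following conditions separately.

- **(C1)** The variables $R^4/(ER^2)^2$ are uniformly integrable in $n$.
- **(C2)** $u_i=\mu+V_i^{1/2}\Sigma^{1/2}z_i$, where the $z_i$ are iid standard normal vectors and, independently, the $V_i$ are iid copies of a positive variable $V$ whose law does not depend on $n$.
- **(C3)** $\sup_n\operatorname{var}(\log R)<\infty$.

Condition (C1) holds for any fixed generator with finite fourth moments. Indeed, $(R_1^2/ER^2)\cdot q\theta_{11}^2$ then has a fixed square-integrable law, its two factors are independent, and $P(q\theta_{11}^2\ge1/2)\ge1/12$ by the Paley–Zygmund inequality. Condition (C2) describes a normal scale mixture, for which $\kappa=\operatorname{var}(V)/(EV)^2$ when $EV^2<\infty$. Condition (C3) holds for every multivariate $t$ distribution with fixed degrees of freedom.

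**Theorem 3.** *Consider model (2.1).*

*(a) Under (C1), if $q=o(n)$, then $\sqrt{n/(1+\kappa)}\,(\hat Z-Z)\to\mathcal N(0,1)$.*

*(b) Under (C2), if $q/n\to\gamma\in(0,1)$, then $\sqrt n(\hat Z-Z)\to\mathcal N(0,v)$, where*

$$\frac1v=\frac{\gamma^2}{E\eta^2}-\gamma,\qquad \eta=\frac{\tau V}{1+\tau V}, \tag{2.5}$$

*and $\tau>0$ is determined by $E\eta=\gamma$.*

*(c) Fix $\gamma\in(0,1)$ and $\kappa>0$. As $V$ ranges over the laws in (C2) that give kurtosis $\kappa$, the values of $v$ form exactly the open interval*

$$\frac1{1-\gamma}<v<\begin{cases}\dfrac{1+\kappa}{1-\gamma(1+\kappa)},&\gamma<1/(1+\kappa),\\[2mm] \infty,&\gamma\ge1/(1+\kappa).\end{cases} \tag{2.6}$$

*Every such value is attained by a finite normal mixture.*

The proof is given in Appendix C. By the delta method, part (a) extends Theorem 1 of Li, Liu and Lou (2017) from $o(\sqrt n)$ to $o(n)$, and it needs no lower bound on eigenvalues. For $V$ bounded away from zero and infinity, part (b) overlaps with the resolvent theory of Yin and Zhou (2023). Here $V$ need not have a mean.

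Part (c) is the obstruction to any further extension. When $q/n\to\gamma\in(0,1)$, no variance formula depending only on $(n,|\mathcal S|,\kappa)$ is correct for all finite normal mixtures. When $\gamma\ge1/(1+\kappa)$, the kurtosis does not even give a finite upper bound on $v$. In the remaining case $q/n\to1$, we have $N=o(n)$, and Theorem 1 rules out the rate $\sqrt n$ altogether.

The last theorem shows that sufficiently many controlling variables remove the need for moments of the data.

**Theorem 4.** *Consider model (2.1).*

*(a) Under (C3), if $\min(q,n-q)/\sqrt n\to\infty$, then $\sqrt{\hat N_*}\,(\hat Z-Z)\to\mathcal N(0,1)$.*

*(b) Let $q=O(\sqrt n)$ be arbitrary. The mixtures $(1-n^{-1})\mathcal N(\mu,\Sigma)+n^{-1}\mathcal N(\mu,\sqrt n\,\Sigma)$ satisfy (C3), with $\kappa\to1$ and $N\to\infty$ in probability. Nevertheless, $\sqrt{\hat N_*}\,(\hat Z-Z)$ does not converge to $\mathcal N(0,1)$.*

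The proof is given in Appendix C.

## 3. Numerical illustration

Li, Liu and Lou (2017) use the mixture $0.9\,\mathcal N(0,\Sigma)+0.1\,\mathcal N(0,9\Sigma)$, for which $1+\kappa=25/9$. We evaluate (2.5) for this law at $\gamma=1/2$, which lies outside the range of their theorem. The equation for $\tau$ is $4.5\tau^2-3.2\tau-0.5=0$. It gives $\tau\approx0.843$, $E\eta^2\approx0.2664$ and $v\approx2.28$.

Fisher's rule would use the variance $2$, and the TPC threshold would use $(1+\kappa)/(1-\gamma)\approx5.56$. With $\kappa$ known, a single TPC test at nominal level $0.05$ therefore has limiting size about $0.002$. The test (2.4) has limiting size $0.05$.

The TPC variance always lies in the interior of (2.6). Hence other mixtures with the same kurtosis make the TPC test reject too often.

## 4. Conclusion

Under model (2.1), the weights (2.2) determine whether the Fisher-transformed sample partial correlation is consistent, its rate, and whether its standardized version has a standard normal limit. Under (C1) their effect reduces to the kurtosis when $|\mathcal S|=o(n)$, and no such reduction is possible in general beyond that range. These results concern one nonrandom conditioning set and a fixed significance level. They do not address selection consistency, which requires simultaneous control of many tests at very small levels.

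## Appendix A: Technical lemmas

In this appendix, and in Appendix B until its last step, the radii are arbitrary positive nonrandom numbers. The constant $C$ is absolute and may change from line to line, as may the constants implied by $O(\cdot)$ in Lemmas 2 and 3.

Put $D=\sum_i h_i(1-h_i)=q-\|h\|^2$. Then

$$N=\frac{qD}{\|h\|^2},\qquad \frac1D=\frac1N+\frac1q,\qquad \|h\|^2=\frac{q^2}{N+q}. \tag{A.1}$$

For a symmetric $q\times q$ matrix $M$, write $M^\circ=M-(\operatorname{tr}M/q)I$. A random symmetric matrix is *invariant* if orthogonal conjugation does not change its law.

**Lemma 1.** *If $M$ is invariant and $B$ is nonrandom, symmetric and traceless, then*

$$E\big[\{\operatorname{tr}(MB)\}^2\mid\text{eigenvalues of }M\big]=\frac{2\|M^\circ\|_F^2\|B\|_F^2}{(q-1)(q+2)}.$$

*In particular, any given entry of $M^\circ$ is $O_P(\|M^\circ\|_F/q)$.*

*Proof.* Conjugation acts irreducibly on the traceless symmetric matrices, a space of dimension $(q-1)(q+2)/2$. The conditional second moment operator of $M^\circ$ is symmetric and commutes with this action, so it is scalar. Its trace is $\|M^\circ\|_F^2$. ∎

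Let $\xi_i=R_i\theta_i$, $A=\sum_i\xi_i\xi_i^T$ and $G=A^{-1}$, which exists almost surely. Define

$$t=\frac{\operatorname{tr}G}q,\qquad J=\frac G{\operatorname{tr}G},\qquad m_r=\operatorname{tr}J^r,\qquad a_{i,r}=\xi_i^TGJ^r\xi_i,$$

$$g_i=a_{i,0},\qquad k_i=\frac{tR_i^2}{1+tR_i^2},\qquad \tilde D=\sum_ik_i(1-g_i).$$

The $g_i\in(0,1]$ are the uncentred leverages, and they sum to $q$. We have $m_1=1$, $\sum_ia_{i,r}=m_r$, $a_{i,r+1}\le a_{i,r}$ and $m_{r+s}\le m_rm_s$.

Let $P_i=I-\theta_i\theta_i^T$. For $r=1,2,3$, consider the tangent vector field

$$X_{i,r}=k_iP_iJ^r\theta_i$$

on the $i$th sphere. Write $\partial_{i,r}$ for differentiation along it, with the other directions held fixed.

**Lemma 2.** *On the set $\{\det A>0\}$, for $s=1,2$,*

$$|\partial_{i,r}\log\operatorname{tr}G^s|\le 2s\,a_{i,r+s}/m_s. \tag{A.2}$$

*The divergences satisfy*

$$\begin{aligned}\operatorname{div}X_{i,1}&=k_i-g_i+O(a_{i,1}),\\ \textstyle\sum_i\operatorname{div}X_{i,2}&=\tilde Dm_2-1+O(m_2),\\ \textstyle\sum_i\operatorname{div}X_{i,3}&=\tilde Dm_3+O(m_2).\end{aligned} \tag{A.3}$$

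*If $\varphi$ is smooth on this set, and $\varphi$ and $\partial_{i,r}\varphi$ are bounded, then*

$$E(\varphi\operatorname{div}X_{i,r}+\partial_{i,r}\varphi)=0. \tag{A.4}$$

*Proof.* For a unit vector $\theta$, Chebyshev's association inequality gives $(\theta^TJ^r\theta)(\theta^TJ^s\theta)\le\theta^TJ^{r+s}\theta$. Hence, for all $r,s\ge0$,

$$0\le(\theta_i^TJ^r\theta_i)\,a_{i,s}\le a_{i,r+s},\qquad 0\le\xi_i^TGJ^sP_iJ^r\xi_i\le a_{i,r+s}. \tag{A.5}$$

Moving $\theta_i$ in a tangent direction $b$ gives

$$\partial_bG^r=-R_i^2\sum_{l=1}^rG^l(b\theta_i^T+\theta_ib^T)G^{r+1-l}. \tag{A.6}$$

Taking traces, we find $\partial_{i,r}\log\operatorname{tr}G^s=-2sk_i\,\xi_i^TGJ^sP_iJ^r\xi_i/m_s$. This proves (A.2).

For a constant symmetric matrix $K$, the spherical divergence of $P_iK\theta_i$ is $\operatorname{tr}K-q\theta_i^TK\theta_i$. For $K=G^r$ we must add $\sum_bb^T(\partial_bG^r)\theta_i$, where $b$ runs over an orthonormal tangent basis. Since $X_{i,r}$ is $k_i(\operatorname{tr}G)^{-r}$ times $P_iG^r\theta_i$, (A.6) yields

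$$\begin{aligned}\operatorname{div}X_{i,r}={}&k_im_r-k_iq\,\theta_i^TJ^r\theta_i+\partial_{i,r}\log\{k_i(\operatorname{tr}G)^{-r}\}\\&-k_i\sum_{l=1}^r\big\{\operatorname{tr}(P_iJ^l)\,a_{i,r-l}+\xi_i^TGJ^{l-1}P_iJ^{r+1-l}\xi_i\big\}.\end{aligned}$$

The definition of $k_i$ gives $k_iq\,\theta_i^TJ^r\theta_i=(1-k_i)a_{i,r-1}$. Since $\partial_{i,r}\log k_i=(1-k_i)\partial_{i,r}\log t$, the logarithmic derivative is $O(a_{i,r+1})$ by (A.2). Using $\operatorname{tr}(P_iJ^l)=m_l-\theta_i^TJ^l\theta_i$ and (A.5), we obtain

$$\operatorname{div}X_{i,r}=k_im_r-(1-k_i)a_{i,r-1}-k_i\sum_{l=1}^rm_la_{i,r-l}+O(a_{i,r}).$$

For $r=1,2,3$, the main terms are respectively

$$k_i-g_i,\qquad k_i(1-g_i)m_2-a_{i,1},\qquad k_i(1-g_i)m_3-a_{i,2}-k_im_2a_{i,1}.$$

This proves (A.3).

For (A.4), let $\chi$ be smooth, equal to one on $[0,1]$ and zero on $[2,\infty)$. The field $\chi(t/T)\varphi X_{i,r}$ has compact support in $\{\det A>0\}$, so its divergence has mean zero. By (A.2), $|\partial_{i,r}\chi(t/T)|\le C\,1\{t\ge T\}$. The divergence of $X_{i,r}$ is bounded. Letting $T\to\infty$ gives (A.4) by dominated convergence. ∎

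**Lemma 3.** *For all positive radii and all $2\le q\le n-1$, the following hold.*

*(i) $E\|g-h\|_1+E|\tilde D-D|\le C(1+\sqrt D)$.*

*(ii) $P(m_2\le\delta)\le C\delta(1+D)$ for every $\delta>0$.*

*(iii) If $D\to\infty$, then $Dm_2\to1$ in probability and $m_3=O_P(D^{-2})$.*

*Proof.* (i) Put $d_i=k_i(1-g_i)+g_i(1-k_i)>0$ and $\varphi_i=(k_i-g_i)/d_i$. Then $|\varphi_i|\le1$, and

$$\frac{\partial\varphi_i}{\partial k_i}=\frac{2g_i(1-g_i)}{d_i^2},\qquad \frac{\partial\varphi_i}{\partial g_i}=-\frac{2k_i(1-k_i)}{d_i^2}.$$

By (A.2), $|\partial_{i,1}k_i|\le2k_i(1-k_i)a_{i,2}$. Differentiating $g_i=\xi_i^TG\xi_i$ and using (A.5) gives

$$|\partial_{i,1}g_i|=2(1-g_i)k_i\,\xi_i^TGP_iJ\xi_i\le2k_i(1-g_i)a_{i,1}.$$

Now $d_i^2\ge4k_i(1-k_i)g_i(1-g_i)$, $d_i\ge k_i(1-g_i)$ and $d_i\ge k_i(1-k_i)$. Therefore $|\partial_{i,1}\varphi_i|\le a_{i,2}+4a_{i,1}$. Applying (A.4) with $r=1$ and summing over $i$, we obtain

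$$EQ\le C,\qquad Q=\sum_i(k_i-g_i)^2/d_i.$$

Let $\Delta=\|k-g\|_1$. All the differences $k_i-h_i$ have the sign of $t-\lambda$, so

$$\|k-h\|_1=\Big|\sum_ik_i-q\Big|\le\Delta.$$

The identity $d_i=2k_i(1-k_i)+(1-2k_i)(g_i-k_i)$ then gives $\sum_id_i\le2D+3\Delta$. By the Cauchy–Schwarz inequality, $\Delta^2\le Q(2D+3\Delta)$, and hence $\Delta\le3Q+\sqrt{2QD}$. Since $\|g-h\|_1\le2\Delta$ and $|\tilde D-D|\le3\Delta$, (i) follows.

(ii) By (A.2), $\sum_i|\partial_{i,r}\log m_2|\le8m_r$. Note that $1/q\le m_2\le1$. For any smooth $\psi$ on $(0,\infty)$, (A.3) and (A.4) with $r=2$ give

$$\big|E\{(\tilde Dm_2-1)\psi(m_2)\}\big|\le CE\big[m_2\{|\psi(m_2)|+m_2|\psi'(m_2)|\}\big]. \tag{A.7}$$

Take $\psi(x)=\delta/(\delta+x)$, for which $x\psi(x)\le\delta$ and $x|\psi'(x)|\le\psi(x)$. By (A.7) and (i),

$$E\psi(m_2)\le\delta E\tilde D+C\delta\le C\delta(1+D).$$

Since $\psi\ge1/2$ on $(0,\delta]$, (ii) follows.

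(iii) By (i), $E|\tilde D/D-1|\to0$. Taking $\psi=1$ in (A.7) gives $E(\tilde Dm_2)\le C$. Thus $m_2=O_P(1/D)$, and $Em_2\to0$ because $m_2\le1$.

Next take $\psi(x)=(Dx-1)/(Dx+1)^2$. The functions $\psi(x)$, $x\psi'(x)$ and $Dx\psi(x)$ are bounded by absolute constants, so (A.7) gives

$$E\Big(\frac{Dm_2-1}{Dm_2+1}\Big)^2\le CE|\tilde D/D-1|+CEm_2\to0.$$

Finally, (A.3) and (A.4) with $r=3$ and $\varphi=1/m_2$ give $E(\tilde Dm_3/m_2)\le C$. Hence $m_3=O_P(D^{-2})$. ∎

## Appendix B: Proof of Theorems 1 and 2

The proof has six steps.

**Step 1. Reduce to the inverse sample covariance matrix.**

Let $A^c=\sum_i(\xi_i-\bar\xi)(\xi_i-\bar\xi)^T$ and $G^c=(A^c)^{-1}$. The inverse exists almost surely, because $q\le n-1$ and each $\xi_i$ lies in a given affine hyperplane with probability zero.

In (2.1) we may replace $\Sigma^{1/2}$ by any $\Gamma$ with $\Gamma\Gamma^T=\Sigma$. Choose $\Gamma$ so that $x_{\mathcal S}$ depends only on the last $q-2$ coordinates of $\xi$, and so that, up to affine functions of those coordinates, $y$ and $x_j$ are positive multiples of

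$$\xi^{(1)}\cos\omega+\xi^{(2)}\sin\omega\quad\text{and}\quad\xi^{(1)}\cos\omega-\xi^{(2)}\sin\omega,\qquad\cos2\omega=\rho.$$

The sample partial covariance matrix of $(\xi^{(1)},\xi^{(2)})$ is proportional to the inverse of the leading $2\times2$ block of $G^c$. It is therefore proportional to

$$\begin{pmatrix}1+w&w'\\w'&1-w\end{pmatrix},\qquad w=\frac{G^c_{22}-G^c_{11}}{G^c_{11}+G^c_{22}},\quad w'=\frac{-2G^c_{12}}{G^c_{11}+G^c_{22}}.$$

The corresponding matrix for the two linear combinations has off-diagonal entry $\rho+w$ and determinant $(1-\rho^2)(1-w^2-w'^2)$. Thus

$$\sinh\hat Z=\frac{\sinh Z+w\cosh Z}{\sqrt{1-w^2-w'^2}}=\sinh(Z+\operatorname{artanh}w)\sqrt{\frac{1-w^2}{1-w^2-w'^2}}. \tag{B.1}$$

For $c\ge1$ we have $|\operatorname{arsinh}(cx)-\operatorname{arsinh}x|\le\log c$. So, uniformly in $\rho$,

$$\hat Z-Z=w+O(w^2+w'^2)\quad\text{when }w^2+w'^2\le1/2. \tag{B.2}$$

Equation (B.1) also gives $|\hat Z-Z|\ge|w|$ whenever $wZ\ge0$. Since $G^c$ is invariant, $w$ is symmetrically distributed. Hence, for $\delta>0$,

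$$P(|\hat Z-Z|\ge\delta)\ge\tfrac12P(|w|\ge\delta). \tag{B.3}$$

**Step 2. Remove the centring.**

Suppose that $N\to\infty$, so that $n-q\to\infty$. Let $U$ have rows $\xi_i^T$, and put $H=UGU^T$ and $e=n^{-1/2}(1,\dots,1)^T$. Then $A^c=A-U^Tee^TU$, and

$$G^c-G=\frac{GU^Tee^TUG}{1-e^THe}. \tag{B.4}$$

Multiplying the $\theta_i$ by independent random signs preserves their joint law and leaves $G$ unchanged. Averaging over the signs shows that $E(\|GU^Te\|^2/\operatorname{tr}G)=1/n$. It also shows that $n(1-e^THe)$ has mean $n-q$ and variance at most $2(n-q)$.

Therefore the invariant rank-one matrix $(G^c-G)/t$ has trace $O_P\{q/(n-q)\}=O_P(q/N)$. By Lemma 1, each given entry of it is $O_P(1/N)$. Since $G/t=I+qJ^\circ$, Lemma 1 and (B.2) show that

$$\|J^\circ\|_F=O_P(N^{-1/2})\quad\text{implies}\quad\hat Z-Z=\frac q2(J_{22}-J_{11})+O_P(1/N). \tag{B.5}$$

The leverages $\ell_i$ are affine invariant, so they can be computed from the $\xi_i$. Let $f=(I-H)e/\|(I-H)e\|$. Both $\ell_i+e_i^2$ and $g_i+f_i^2$ equal the $i$th diagonal entry of the projection onto the span of $e$ and the columns of $U$. Also, $\|f-e\|^2\le2e^THe=O_P(q/n)$. Using $\|h\|\ge q/\sqrt n$, we obtain

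$$\|\ell-g\|_1\le2,\qquad\|\ell-g\|\le\|f-e\|\,(2n^{-1/2}+\|f-e\|)=O_P(q/n)=o_P(\|h\|). \tag{B.6}$$

**Step 3. Treat the case $N\to\infty$ with $N=O(q)$.**

Here $q\to\infty$, and (A.1) gives $D\asymp N$ and $\|h\|^2\asymp q$. By Lemma 3(iii) and (A.1),

$$\|J^\circ\|_F^2=m_2-\frac1q=\frac{1+o_P(1)}N,\qquad\|J^\circ\|_{op}\le m_3^{1/3}+\frac1q=o_P(N^{-1/2}). \tag{B.7}$$

Let $\Lambda$ be the diagonal matrix of eigenvalues of $J^\circ$. By invariance, $q(J_{22}-J_{11})/2$ has the law of $q\,o_1^T\Lambda o_2$, where $(o_1,o_2)$ is a uniform orthonormal pair independent of $\Lambda$. Construct this pair by the Gram–Schmidt process from independent standard normal vectors $z$ and $z'$. Then

$$q\,o_1^T\Lambda o_2=\{1+o_P(1)\}\{z^T\Lambda z'+O_P(q^{-1/2})\,z^T\Lambda z\}.$$

Since $\operatorname{tr}\Lambda=0$, we have $z^T\Lambda z=O_P(\|\Lambda\|_F)$. By (B.7) and Lyapunov's theorem, applied given $\Lambda$, we have $\sqrt N z^T\Lambda z'\to\mathcal N(0,1)$. So (B.5) gives $\sqrt{N_*}(\hat Z-Z)\to\mathcal N(0,1)$.

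Each moment of $\zeta_i$ is bounded uniformly in $q$, and $\max_ih_i/\|h\|\to0$. Hence $W\to\mathcal N(0,1)$ as well.

By Lemma 3(i) and (B.6), $\|\ell\|^2-\|h\|^2=O_P(\sqrt D)$. This is negligible relative to both $D$ and $\|h\|^2$. Since $\hat N=q(q-\|\ell\|^2)/\|\ell\|^2$, we conclude that $\hat N/N\to1$ in probability.

**Step 4. Treat the case $N/q\to\infty$.**

Rescale the radii so that $\lambda=1$, and put $\epsilon=(\|h\|^2/q)^{1/4}$. By (A.1), $\epsilon\to0$. The set $\mathcal O=\{i:h_i>\epsilon\}$ has size $\nu\le\epsilon^2q$. For $i\notin\mathcal O$ we have $R_i^2=h_i\{1+O(\epsilon)\}$.

We first handle the observations outside $\mathcal O$. Write

$$A_0=\sum_{i\notin\mathcal O}\xi_i\xi_i^T=cI+F,\qquad F=\sum_{i\notin\mathcal O}R_i^2(\theta_i\theta_i^T-I/q).$$

Then $c\to1$, because $\sum_{i\in\mathcal O}h_i\le\nu=o(q)$. Also $E\|F\|_F^2=O(\|h\|^2)$.

For a unit vector $b$, the variables $q(b^T\theta_i)^2-1$ are independent and centred, and their sub-exponential norms are bounded by an absolute constant. Bernstein's inequality (Vershynin, 2018, Theorems 2.8.2 and 3.4.6) gives

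$$P(|b^TFb|>x)\le2\exp\{-q\min(x^2/\epsilon^4,\,x/\epsilon)/C\}.$$

The sphere has a $1/4$-net with at most $9^q$ points, and $\|F\|_{op}$ is at most twice the maximum of $|b^TFb|$ over this net. Hence $\|F\|_{op}=o_P(1)$. With probability tending to one, $G_0=A_0^{-1}$ exists. It satisfies $\|G_0-I\|_{op}=o_P(1)$ and, in Frobenius norm,

$$G_0=c^{-1}I-c^{-2}F+o_P(\|h\|)=c^{-1}I-\sum_{i\notin\mathcal O}h_i(\theta_i\theta_i^T-I/q)+o_P(\|h\|). \tag{B.8}$$

The last equality follows by computing the second moment of the difference.

We now add the observations in $\mathcal O$, if there are any. Let $\Theta$ have columns $\theta_i$, $i\in\mathcal O$, and put $L=\operatorname{diag}(h_i)_{i\in\mathcal O}$ and $\Omega=\operatorname{diag}(R_i^2)_{i\in\mathcal O}$. The matrix $\Theta$ is distributed as a $q\times\nu$ standard normal matrix with its columns normalized. All singular values of that normal matrix are $\sqrt q+O_P(\sqrt\nu)$, uniformly (Vershynin, 2018, Theorem 4.6.1). Hence both $\Theta^T\Theta$ and $B=\Theta^TG_0\Theta$ equal $I+o_P(1)$ in operator norm.

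Since $\Omega^{-1}+I=L^{-1}$, the Woodbury formula gives

$$G=G_0-G_0\Theta\{I+L(B-I)\}^{-1}L\Theta^TG_0=G_0-\Theta L\Theta^T+M_1, \tag{B.9}$$

where $\|M_1\|_F=o_P(\|h\|)$ and $\|M_1\|_{op}=o_P(1)$. Combining (B.8) and (B.9), we obtain

$$G=c'I-\sum_{i=1}^nh_i(\theta_i\theta_i^T-I/q)+M,$$

where $c'\to1$ is nonrandom, $M$ is invariant, and $\|M\|_F=o_P(\|h\|)$.

It follows that $t\to1$ in probability and $\|J^\circ\|_F=O_P(\|h\|/q)$. Here $\|h\|/q\sim N^{-1/2}$. By (B.5), and by Lemma 1 applied to $M$,

$$\hat Z-Z=\frac12\sum_ih_i(\theta_{i1}^2-\theta_{i2}^2)+o_P(N^{-1/2}).$$

Equivalently, $\sqrt{N_*}(\hat Z-Z)=W+o_P(1)$.

It remains to treat the leverages. For $i\in\mathcal O$, the $g_i$ are the diagonal entries of $\Omega^{1/2}(B^{-1}+\Omega)^{-1}\Omega^{1/2}$. Monotonicity of the matrix inverse gives $g_i/h_i=1+o_P(1)$, uniformly on $\mathcal O$. For $i\notin\mathcal O$, (B.9) gives

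$$|g_i/h_i-1|\le o_P(1)+C\|\Theta^T\theta_i\|^2,$$

with the $o_P(1)$ term uniform in $i$. By independence, $E\|\Theta^T\theta_i\|^4\le3\nu^2/q^2\to0$. Hence $\|g-h\|=o_P(\|h\|)$. By (B.6), $(\hat N+q)/(N+q)\to1$ in probability, and so $\hat N/N\to1$ in probability.

**Step 5. Prove the lower bound when $N$ is bounded.**

Suppose, for a contradiction, that $n\to\infty$, $N$ is bounded, and $\hat Z-Z\to0$ in probability. By (B.3), $w\to0$ in probability.

Put $J^c=G^c/\operatorname{tr}G^c$. Given the eigenvalues of $J^c$, the variable $qJ^c_{11}$ is distributed as a convex combination of the $q\theta_l^2$ for a uniform unit vector $\theta$. By Jensen's inequality, $E(qJ_{11}^c)^4\le105$, and the same holds for $J^c_{22}$. Therefore

$$q(J^c_{22}-J^c_{11})=w\,q(J^c_{11}+J^c_{22})\to0\quad\text{in }L^2.$$

Lemma 1 now gives $E\|J^c-I/q\|_F^2\to0$. After passing to a subsequence, either $q\to\infty$ or $q$ is constant.

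If $q\to\infty$, then $\|G^c\|_{op}/\operatorname{tr}G^c\to0$ in probability. By (B.4), $G^c-G$ is positive semidefinite with rank at most one. Thus $\|G\|_{op}\le\|G^c\|_{op}$ and $\operatorname{tr}G\ge\operatorname{tr}G^c-\|G^c\|_{op}$. It follows that $m_2\le\|J\|_{op}\to0$ in probability. This contradicts Lemma 3(ii), because $D\le N$ is bounded.

If $q$ is constant, then $A^c/\operatorname{tr}A^c\to I/q$ in probability. The matrix $A-A^c$ is positive semidefinite and has expected trace $\operatorname{tr}A/n$, where $\operatorname{tr}A=\sum_iR_i^2$ is nonrandom. So $A/\operatorname{tr}A\to I/q$ in probability. By bounded convergence,

$$\Big(1-\frac1q\Big)\frac{\sum_iR_i^4}{(\sum_iR_i^2)^2}=E\Big\|\frac A{\operatorname{tr}A}-\frac Iq\Big\|_F^2\to0.$$

Since $h_i/R_i^2$ decreases in $R_i$, we have $\max_ih_i/q\le\max_iR_i^2/\sum_iR_i^2\to0$. Hence $\|h\|^2\le q\max_ih_i\to0$ and $N\to\infty$. This is again a contradiction.

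**Step 6. Integrate over the radii.**

Every sequence with $N\to\infty$ has a subsequence covered by Step 3 or Step 4. Steps 3–5 apply to arbitrary sequences of dimensions, parameters and radii. They therefore imply the following uniform statements, conditional on the radii.

- For every $\delta>0$ there is a $K$ such that, whenever $N\ge K$, the distance in Theorem 1(b) is at most $\delta$ and $P(|\hat N/N-1|>\delta)\le\delta$.
- For every $K$ there are $\delta>0$ and $n_0$ such that, whenever $N\le K$ and $n\ge n_0$, we have $P(|\hat Z-Z|>\delta)\ge\delta$.

Taking expectations over the radii, and using $EW^2=1$, proves Theorem 2, Theorem 1(a) and the first assertion of Theorem 1(b).

By Rosenthal's inequality, $EW^6\le C$. Hence $W^2$ and $W^4$ are uniformly integrable, and no subsequence of $W$ tends to zero in probability. If $\max_ih_i/\|h\|\to0$ in probability, Lyapunov's theorem gives $W\to\mathcal N(0,1)$.

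Conversely, $\zeta_i$ has the law of $\sqrt{q(q+2)}\,\theta_{i1}\theta_{i2}$, so

$$EW^4=3+c_q\,E\frac{\sum_ih_i^4}{\|h\|^4},\qquad c_q=\frac{9q(q+2)}{(q+4)(q+6)}-3.$$

The sequence $c_q$ is increasing, with $c_4=-3/10$ and $c_5=2/11$. Thus $|c_q|\ge2/11$ for all $q\ge2$. If $W\to\mathcal N(0,1)$, then $EW^4\to3$, which forces $\max_ih_i/\|h\|\to0$ in probability. This proves (2.3). ∎

## Appendix C: Proof of Theorems 3 and 4

### Proof of Theorem 3

(a) Normalize so that $ER^2=1$. By (C1), $ER^4$ is bounded. The Paley–Zygmund inequality shows that, with probability tending to one, a fixed positive fraction of the $R_i^2$ are at least $1/2$. Equation (2.2) then gives

$$\lambda=O_P(q/n)=o_P(1). \tag{C.1}$$

For every $K>0$,

$$\frac{R_i^2\,1\{R_i^2\le K\}}{1+\lambda K}\le\frac{h_i}\lambda\le R_i^2.$$

Uniform integrability and the weak law for triangular arrays give, in probability,

$$\frac q{n\lambda}\to1,\qquad\frac{\|h\|^2}{n\lambda^2}-ER^4\to0,\qquad\frac{\max_iR_i^4}n\to0.$$

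Hence $(1+\kappa)N_*/n\to1$ and $\max_ih_i/\|h\|\to0$ in probability. Theorem 1 applies.

(b) Under (C2), $R^2/q$ has the law of $V\chi_q^2/q$, which converges to that of $V$. For fixed $x>0$ and $r=1,2$,

$$\frac1n\sum_i\Big(\frac{xR_i^2/q}{1+xR_i^2/q}\Big)^r\to E\Big(\frac{xV}{1+xV}\Big)^r\quad\text{in probability}.$$

Both sides are increasing in $x$, and the limit is continuous and strictly increasing from $0$ to $1$. Therefore $q\lambda\to\tau$ and $\|h\|^2/n\to E\eta^2<\gamma$ in probability. So $N_*/n\to1/v>0$ in probability. Since $q/\sqrt n\to\infty$, Theorem 1 applies.

(c) Normalize so that $EV=1$. By (2.5), it suffices to show that $E\eta^2$ ranges over the open interval from $\gamma^2$ to $\min\{\gamma,(1+\kappa)\gamma^2\}$.

Since $V$ is nondegenerate and $0<\eta<1$, we have $\gamma^2<E\eta^2<\gamma$. The variable $\eta/\gamma-V$ has mean zero. As a function of $V>0$, it changes sign exactly once, from positive to negative. Let $c$ be the value of the strictly increasing function $\eta/\gamma+V$ at the crossing point. Then

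$$E(\eta/\gamma)^2-EV^2=E\{(\eta/\gamma-V)(\eta/\gamma+V-c)\}<0.$$

Thus $E\eta^2<(1+\kappa)\gamma^2$.

For attainment, let $\mathcal V$ be the set of finitely supported laws on $(0,\infty)$ with mean one and variance $\kappa$. The monotonicity argument in (b) shows that $\tau$ and $E\eta^2$ are continuous under weak convergence to any law on $[0,\infty)$ that gives $(0,\infty)$ mass greater than $\gamma$. Since $\mathcal V$ is convex, the values of $E\eta^2$ on $\mathcal V$ form an interval. It remains to approach the two endpoints.

Any finitely supported $V_0\ge0$ with mean one and variance at most $\kappa$ is a weak limit of members of $\mathcal V$. To see this, replace $V_0$ by $(1-\epsilon)V_0+\epsilon$. Then mix in, with weight $\epsilon$, a positive two-point law with mean one, whose variance is chosen to make the total variance $\kappa$.

The choice $V_0=1$ gives $E\eta^2\to\gamma^2$. For the upper endpoint, put $\pi=\max\{\gamma,1/(1+\kappa)\}$, and let $V_0$ equal $1/\pi$ with probability $\pi$ and zero otherwise. If $\pi>\gamma$, continuity gives $E\eta^2\to\gamma^2/\pi=(1+\kappa)\gamma^2$. If $\pi=\gamma$, then $E\{xV_0/(1+xV_0)\}<\gamma$ for every $x$, so $\tau\to\infty$. Consequently

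$$\liminf E\eta^2\ge\sup_{x>0}E\Big(\frac{xV_0}{1+xV_0}\Big)^2=\gamma.$$

This proves (c). ∎

### Proof of Theorem 4

(a) By Theorems 1 and 2 and the inequality $N\ge D$, it suffices to prove that $D\to\infty$ in probability.

Put $Y_i=\log R_i^2$, with order statistics $Y_{(1)}\ge\dots\ge Y_{(n)}$, variance $\sigma^2$, and tail $\pi(x)=P(Y_1>x)$. Then

$$E(Y_{(k)}-Y_{(k+1)})=\int P\{\operatorname{Bin}(n,\pi(x))=k\}\,dx.$$

Let $k'=\min(k,n-k)\ge2$. Stirling's formula bounds the integrand by $C/\sqrt{k'}$. In addition,

$$P\{\operatorname{Bin}(n,\pi)=k\}=\frac{n(n-1)}{k(n-k)}\,\pi(1-\pi)\,P\{\operatorname{Bin}(n-2,\pi)=k-1\},$$

and Chebyshev's inequality gives $\pi(x)\{1-\pi(x)\}\le\sigma^2/(x-EY_1)^2$. Hence

$$E(Y_{(k)}-Y_{(k+1)})\le\frac C{\sqrt{k'}}\int\min\Big(1,\frac{n\sigma^2}{k'x^2}\Big)dx\le\frac{C\sigma\sqrt n}{k'}.$$

Fix a positive integer $m$. It follows that $Y_{(q-m+1)}-Y_{(q+m)}\le\log2$ with probability tending to one. On this event, order the $h_i$ decreasingly and put

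$$T=\sum_{i\le q}(1-h_{(i)})=\sum_{i>q}h_{(i)}.$$

If $h_{(q)}\ge1/2$, then $D\ge T/2$, and $h_{(i)}\ge1/3$ for $q<i\le q+m$. If $h_{(q)}<1/2$, then again $D\ge T/2$, and $1-h_{(i)}\ge1/3$ for $q-m<i\le q$. In both cases $D\ge m/6$. Since $m$ is arbitrary, (a) follows.

(b) After rescaling, $R^2=V\chi_q^2/q$, where $V=\sqrt n$ with probability $1/n$ and $V=1$ otherwise. Then $EV\to1$ and $EV^2\to2$, so $\kappa\to1$. The variances of $\log V$ and $\log\chi_q^2$ are bounded, which gives (C3).

Since $ER^2\to1$ and $ER^4$ is bounded, the argument for (C.1) applies. Therefore

$$\lambda=O_P(q/n)=O_P(n^{-1/2}),\qquad\|h\|^2/\lambda^2\le\sum_iR_i^4=O_P(n).$$

Thus $n/(N+q)=n\|h\|^2/q^2=O_P(1)$. As $q=o(n)$, we have $N\to\infty$ in probability.

With probability bounded away from zero, some $R_i^2$ is at least $\sqrt n/2$. On that event,

$$\frac{\max_ih_i}{\|h\|}\ge\frac1{2+\lambda\sqrt n}\cdot\frac{\sqrt n}{\|h\|/\lambda}.$$

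The reciprocal of the right side is $O_P(1)$, so the condition in (2.3) fails. Theorems 1 and 2 give the conclusion. ∎
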